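\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\PPA}{\textbf{PPA}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{The Optimal Convergence Exponent of the Proximal Point Algorithm for Dense Right-Hand Sides in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
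\maketitle

\begin{abstract}
Let $\cA$ be a maximally monotone operator on a real Hilbert space and let $\beta_*=(\sqrt5-1)/4$. For a dense set of points $b$ in the interior of the range of $\cA$, we show that $\cA^{-1}$ is R-continuous at $b$ and that the Proximal Point Algorithm (\PPA) for $b\in\cA(x)$ converges in norm at the rate $O(n^{-\beta_*}\log^3n)$, for every constant step size and every starting point. Our main result is that the exponent $\beta_*$ is optimal. Every infinite-dimensional Hilbert space carries a surjective maximally monotone operator with the following property: for \emph{every} $b$ there is a starting point from which the error is not $O(n^{-\beta})$ for any $\beta>\beta_*$ and any constant step size.
\end{abstract}

{\bf Keywords.} R-continuity, maximally monotone operator, Proximal Point Algorithm, convergence rate, dense perturbations

{\bf AMS Subject Classification.} 47H05, 47J25, 49J53, 65K15

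\section{Introduction}\label{s1}

Throughout, $\cH$ is a real Hilbert space and $\ball$ is its closed unit ball. For $\cA:\cH\rightrightarrows\cH$ we write $\dom\cA$, $\rge\cA$, $\Graph\cA$ and $\cA^{-1}$ for the domain, range, graph and inverse. Given a maximally monotone $\cA$ and $b\in\rge\cA$, we consider the inclusion
\begin{equation}\label{incl}
b\in\cA(x)
\end{equation}
and the Proximal Point Algorithm (\PPA) with constant step size $\gamma>0$,
\begin{equation}\label{ppa}
x_n=(\Id+\gamma\cA)^{-1}(x_{n-1}+\gamma b),\qquad x_0\in\cH .
\end{equation}
The iterates converge weakly to a solution \cite{R76}, but not always in norm \cite{Guler}.

Rates in norm are usually derived from a continuity assumption on $\cA^{-1}$ at $b$. Lipschitz continuity at $b$ gives linear convergence \cite{R76}. A H\"older bound of order $\theta<1$ gives the rate $O(n^{-\theta/(2-2\theta)})$ \cite{LM,BLT}. Le \cite{Le} introduced R-continuity, which allows an arbitrary modulus. Le and Th\'era \cite{LT} expressed the rate of \PPA\ for subdifferentials in terms of this modulus, and showed that R-continuity follows from closedness of the graph and local compactness; see also \cite{LMT}. This criterion is restrictive in infinite dimensions and provides no particular modulus. One is thus led to ask what explicit rate is available when \emph{nothing} is assumed, but $b$ may be moved by an arbitrarily small amount.

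Two cases are classical. If $\dim\cH<\infty$, then $\cA^{-1}$ is differentiable almost everywhere in $\inte\rge\cA$ by Mignot's theorem \cite{Mignot}. If $\cA$ is a subdifferential, then $\cA^{-1}$ is Lipschitz continuous at a dense set of points of $\inte\rge\cA$ by Fabian's theorem \cite{Fabian}. In both cases \PPA\ converges linearly for a dense set of $b\in\inte\rge\cA$. For a general operator, $\cA^{-1}$ is single-valued and norm continuous at the points of a dense $G_\delta$ subset of $\inte\rge\cA$ \cite{Fitz}. This yields strong convergence, without a rate.

We determine the optimal exponent in the general case. It is the positive root
\begin{equation}\label{gold}
\beta_*=\frac{\sqrt5-1}{4}=0.309\ldots\qquad\text{of}\qquad 4\beta^2+2\beta=1 .
\end{equation}
Theorem \ref{rate} gives the rate $O(n^{-\beta_*}\log^3n)$ for a dense set of $b\in\inte\rge\cA$, for all step sizes and starting points. Theorem \ref{main}, the main result, gives in infinite dimensions one operator for which no right-hand side at all has a larger exponent valid for all starting points. In particular, the dense linear convergence known for convex minimization does not extend to monotone inclusions.

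The number $\beta_*$ balances two obstructions. For small $\delta$ and $\varrho$, we build an operator for which every $b\in\ball$ exhibits one of the following, up to small losses in the exponents.
\begin{itemize}
\item There is a rotation of radius $\delta\varrho'$ and angular speed $\delta^2\varrho'$, for some $\varrho'\in[\varrho,1]$. \PPA\ needs $(\delta^2\varrho')^{-2}$ steps to damp it.
\item There are two approximate solutions at distance $\delta$, which \PPA\ needs $(\delta\varrho)^{-2}$ steps to bring together.
\end{itemize}
For $\varrho=\delta^{2\beta_*}$, either one leaves an error of at least about $n^{-\beta_*}$ after the stated number $n$ of steps. The difficulty is to produce these obstructions at all $b$ at once while keeping $\cA^{-1}$ bounded.

Several ideas in the proofs are borrowed. Section \ref{s3} uses successive approximate maximizers, in the spirit of Borwein and Preiss \cite{BP}. The counterexample uses the fixed point method of Debrunner and Flor \cite{DF}, enlargements of monotone operators \cite{BIS}, Schoenberg's Gaussian embedding \cite{Sch}, a sum over scales as in Assouad's embedding \cite{Assouad}, and the dyadic decomposition from the Rademacher--Menshov theorem.

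Section \ref{s2} collects preliminary material. Section \ref{s3} produces the dense set of right-hand sides, and Section \ref{s4} derives the rate of \PPA. Section \ref{s5} prepares two tools, which are used in Section \ref{s6} to prove optimality. Section \ref{s7} concludes.

\section{Mathematical preliminaries}\label{s2}

\begin{definition}[\cite{Le,LT}]
A mapping $\cM:\cH\rightrightarrows\cH$ is R-continuous at $b\in\dom\cM$ with modulus $\rho$ if $\cM(b+h)\subset\cM(b)+\rho(\|h\|)\ball$ for all small $h$. Here $\rho$ is nondecreasing and $\rho(0^+)=\rho(0)=0$.
\end{definition}

We use the following standard facts \cite{Brezis,BC,R76}.
\begin{enumerate}
\item[(F1)] A monotone operator is locally bounded on the interior of its domain.
\item[(F2)] A monotone operator whose domain lies in a bounded closed convex set has a maximally monotone extension with domain in that set, and this extension is surjective.
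\item[(F3)] If $\cM$ is maximally monotone with full domain and $L$ is bounded and linear, then $L^*\cM L$ is maximally monotone.
\item[(F4)] If \eqref{incl} has a solution, the iterates \eqref{ppa} satisfy $\|x_n-x_{n-1}\|\to0$.
\end{enumerate}
The next two lemmas allow us to work with sets that are only approximately monotone.

\begin{lemma}\label{ext}
Let $(x_p,v_p,\epsilon_p)_{p\in P}$ be a nonempty family in $4\ball\times\cH\times[0,1]$ such that $\ip{x_p-x_q}{v_p-v_q}+\epsilon_p+\epsilon_q\ge0$ for all $p,q$. Then there is a maximally monotone $\cA$ with $\dom\cA\subset4\ball$ such that $\ip{x-x_p}{v-v_p}\ge-\epsilon_p$ for all $p$ and all $(x,v)\in\Graph\cA$.
\end{lemma}
\begin{proof}
Let $(f_p)$ be the canonical basis of $\ell^2(P)$. The pairs $\big((x_p,\sqrt{\epsilon_p}f_p),(v_p,\sqrt{\epsilon_p}f_p)\big)$ form the graph of a monotone operator on $\cH\oplus\ell^2(P)$. Extend it by (F2) to $\widetilde\cA$, with domain in the closed convex hull of the points $(x_p,\sqrt{\epsilon_p}f_p)$. Declare $v\in\cA(x)$ if $(v,0)\in\widetilde\cA(x,\xi)$ for some $\xi$. By (F3) applied to $\widetilde\cA^{-1}$, the operator $\cA$ is maximally monotone. Moreover $\ip{x-x_p}{v-v_p}\ge\sqrt{\epsilon_p}\,\xi_p-\epsilon_p$, and $\xi_p\ge0$.
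\end{proof}

\begin{lemma}\label{shadow}
Let $\cA$ be maximally monotone and let $(\hat x_n)$ satisfy
$$\ip{x-\hat x_n}{v-b-\gamma^{-1}(\hat x_{n-1}-\hat x_n)}\ge-\epsilon\qquad\text{for all } n\ge1,\ (x,v)\in\Graph\cA .$$
Then the iterates \eqref{ppa} with $x_0=\hat x_0$ satisfy $\|x_n-\hat x_n\|^2\le2\gamma\epsilon n$.
\end{lemma}
\begin{proof}
Take $x=x_n$ and $v=b+\gamma^{-1}(x_{n-1}-x_n)$. With $e_n=x_n-\hat x_n$ we get $\ip{e_n}{e_{n-1}-e_n}\ge-\gamma\epsilon$, hence $\|e_n\|^2\le\|e_{n-1}\|^2+2\gamma\epsilon$.
\end{proof}

Let $H=\ell^2$. The map $u\mapsto e^{-\|u\|^2/2}\bigoplus_{k\ge0}u^{\otimes k}/\sqrt{k!}$ takes values in a separable Hilbert space, which we identify with $H$. This gives a smooth map
\begin{equation}\label{gauss}
F:H\to H,\qquad \ip{F(u)}{F(u')}=e^{-\|u-u'\|^2/2}.
\end{equation}
For a function $\varphi$, a point $u$, and finitely many points $u_j$ with probability weights $\nu_j$, put
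$$\mathcal E_\varphi=\sum_j\nu_j\varphi(\|u-u_j\|)-\frac12\sum_{j,l}\nu_j\nu_l\,\varphi(\|u_j-u_l\|).$$
Let $\varphi_r(D)=1-e^{-D^2/r^2}$ and $F_r(u)=F(\sqrt2u/r)$. Then $\mathcal E_{\varphi_r}=\frac12\|F_r(u)-\sum_j\nu_jF_r(u_j)\|^2$. Taking the inner product with the unit vector $F_r(u)$ gives
\begin{equation}\label{energy}
\mathcal E_{\varphi_r}\ge\frac16\Big(\sum_{j:\ \|u-u_j\|\ge r}\nu_j\Big)^2 .
\end{equation}

\section{R-Continuity at a Dense Set of Points}\label{s3}

\begin{theorem}\label{dense}
Let $\cA:\cH\rightrightarrows\cH$ be maximally monotone. There is a dense subset $\mathbf D$ of $\inte\rge\cA$ with the following property. For each $b\in\mathbf D$ there are $C,R>0$, points $c_k\in\cH$ and numbers $T_k\in[C^{-1}4^{-k},Ck^24^{-k}]$ such that
\begin{equation}\label{key}
\|x-c_k\|^2\le\frac2{T_k}\ip{x-c_k}{h}+Ck^4T_k^{2\beta_*}+Ck^2\|h\|^{1/(1+\beta_*)}
\end{equation}
whenever $k\ge1$, $\|h\|\le R$ and $x\in\cA^{-1}(b+h)$. In particular $\cA^{-1}(b)$ is a singleton, and $\cA^{-1}$ is R-continuous at $b$ with a modulus $L_\theta r^\theta$ for every $\theta\in(0,\sqrt5-2)$.
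\end{theorem}

\begin{proof}
Put $\cM=\cA^{-1}$. The form of \eqref{key} is preserved by translations and dilations of the variable of $\cM$, and by positive multiples of $\cM$. By (F1) it is therefore enough to find one such $b\in2\ball$, assuming that $2\ball\subset\dom\cM$ and $\cM(2\ball)\subset\frac1{100}\ball$.

Write $\cH=\R\oplus\cH'$. For $x\in\cM(v)$ write $v=(t,y)$, $x=(p,w)$ and $g=2p+\|w\|^2$. We call $(v,x)$ a graph point above $v$. For two graph points, let $T=t'-t$ and $u=y'-y-Tw$. Monotonicity reads
\begin{equation}\label{mono}
T\big(g'-g-\|w'-w\|^2\big)+2\ip{u}{w'-w}\ge0 .
\end{equation}

\emph{Step 1: nested regions.} Set $\tau_k=4^{-k-3}$, $\omega_k=\tau_k^{\beta_*}$, $r_k=\tau_k\omega_k$ and $\lambda_k=\frac12-\frac1{4k}$. Let $\phi_0(v)=t-\|y\|$. For $k\ge1$ define recursively
$$\Omega_k=\Big\{v:\ t\le1,\quad \phi_j(v)\ge\sum_{j<i<k}r_i\ \text{ for }0\le j<k\Big\}\subset2\ball .$$
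Choose a graph point $v_k=(t_k,y_k)$, $c_k=(p_k,w_k)$ above $\Omega_k$ such that all graph points above $\Omega_k$ satisfy
\begin{equation}\label{max}
g-\lambda_kt\le g_k-\lambda_kt_k+\tau_k/2 .
\end{equation}
With $f_k(T)=2\omega_kT(T-\tau_k)/\tau_k$, put
$$\phi_k(v)=f_k(t-t_k)-\|y-y_k-(t-t_k)w_k\|\quad\text{if }t>t_k,\qquad\phi_k(v)=-\infty\quad\text{otherwise}.$$
The sets $\Omega_k$ are closed and decreasing. Since $0\in\Omega_1$ and $|g|\le3/100$, \eqref{max} gives $t_1\le1/4$. We check by induction that $\Omega_{k+1}\neq\emptyset$ and $t_{k+1}\le1/2$.

Let $1\le j<k$, $T=t_k-t_j\ge\tau_j$ and $\alpha=f_j(T)/T$. By \eqref{max}, $g_k-g_j\le T$. Since $\phi_j(v_k)\ge0$, \eqref{mono} yields $\|w_k-w_j\|\le\alpha+\sqrt{\alpha^2+T}$. From $\omega_j^2\ge\tau_j$ we get $(\alpha+\omega_j)^2\ge\alpha^2+T$, and so
$$\|w_k-w_j\|\le2\alpha+\omega_j=f_j'(T)-\omega_j .$$
By convexity of $f_j$, the point $v_k^+=v_k+\tau_k(1,w_k)$ satisfies $\phi_j(v_k^+)\ge\phi_j(v_k)+r_k$. The same holds for $j=0$, and $\phi_k(v_k^+)=0$. Hence $v_k^+\in\Omega_{k+1}$.

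By \eqref{mono}, graph points above $v_k^+$ have $g\ge g_k$. Using \eqref{max} for $k+1$ and for $k$, we obtain
$$\lambda_{k+1}(t_{k+1}-t_k-\tau_k)-\tau_{k+1}/2\le g_{k+1}-g_k\le\lambda_k(t_{k+1}-t_k)+\tau_k/2 .$$
It follows that $t_{k+1}-t_k\le9k^2\tau_k$ and $g_{k+1}\ge g_k-\tau_{k+1}/2$. Summing,
\begin{equation}\label{times}
\tau_j\le t_l-t_j\le27j^2\tau_j,\qquad g_l\ge g_j-\tau_j\qquad(l>j\ge1).
\end{equation}
In particular $t_{k+1}\le1/2$, which completes the induction.

\emph{Step 2: the limit point.} For $l>k$ we have $\phi_k(v_l)\ge0$, so \eqref{times} shows that $(v_k)$ is a Cauchy sequence. Its limit $b=(\bar t,\bar y)$ lies in every $\Omega_k$. With $\bar T_k=\bar t-t_k$ and $u_k=\bar y-y_k-\bar T_kw_k$, we have
\begin{equation}\label{wit}
\tau_k\le\bar T_k\le27k^2\tau_k,\qquad\|u_k\|\le f_k(\bar T_k)\le54k^2\omega_k\bar T_k .
\end{equation}
The number $K=2+\sup_jf_j'(\bar T_j)$ is finite. Let $\|h\|\le r_j/K$. For $i<j$, convexity gives $\phi_i(b+h)\ge\phi_i(b)-r_j$. Since $b\in\Omega_{j+1}$, this means that $b+h\in\Omega_j$. By \eqref{max} and \eqref{times}, graph points above $b+h$ then satisfy $g-g_k\le16j^2\tau_j$ for all $k\ge j$.

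Put $R=r_1/K$. For $\|h\|\le R$ and $k\geq1$, take the largest $j\le k$ with $\|h\|\le r_j/K$. We obtain
\begin{equation}\label{exc}
g-g_k\le C'k^2\big(\tau_k+\|h\|^{1/(1+\beta_*)}\big).
\end{equation}

\emph{Step 3: the inequality.} Let $x=(p,w)\in\cM(b+h)$. Monotonicity gives
$$0\le\ip{x-c_k}{b+h-v_k}=\ip{x-c_k}{h}+\tfrac12\bar T_k\big(g-g_k-\|w-w_k\|^2\big)+\ip{u_k}{w-w_k}.$$
Therefore
$$\tfrac12\|w-w_k\|^2+|g-g_k|\le\frac2{\bar T_k}\ip{x-c_k}{h}+2\frac{\|u_k\|^2}{\bar T_k^2}+2(g-g_k)_+ .$$
Since $\|x\|,\|c_k\|\le1/100$, we have $\|x-c_k\|^2\le2\|w-w_k\|^2+|g-g_k|$. Now \eqref{wit} and \eqref{exc} give \eqref{key} with $T_k=\bar T_k/4$.

Taking $h=0$ shows that $\cM(b)=\{\lim c_k\}$. For $h\ne0$, choose $4^{-k}$ comparable to $\|h\|^{1/(1+\beta_*)}$. This gives the stated moduli, because $\beta_*/(1+\beta_*)=\sqrt5-2$.
\end{proof}

\section{Explicit Convergence Rate of \PPA}\label{s4}

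\begin{theorem}\label{rate}
Let $\cA$ be maximally monotone, let $b$ belong to the dense subset $\mathbf D$ of $\inte\rge\cA$ given by Theorem \ref{dense}, and let $\bar x$ be the solution of \eqref{incl}. For every $\gamma>0$ and $x_0\in\cH$, the iterates \eqref{ppa} satisfy
$$\|x_n-\bar x\|=O\big(n^{-\beta_*}\log^3n\big).$$
\end{theorem}

\begin{proof}
Let $h_n=(x_{n-1}-x_n)/\gamma$, so that $x_n\in\cA^{-1}(b+h_n)$. By (F4), $\|h_n\|\le R$ for all $n$ beyond some $n_0$. For $\kappa=1/(1+\beta_*)$, equation \eqref{gold} says that $\kappa/(2-\kappa)=2\beta_*$. Young's inequality thus gives
$$Ck^2\|h\|^\kappa\le\gamma\|h\|^2/T_k+C_1k^4T_k^{2\beta_*}.$$
Fix $k$ and put $a_n=\|x_n-c_k\|^2$ and $E_k=(C+C_1)k^4T_k^{2\beta_*}$. We have $a_{n-1}-a_n=2\gamma\ip{x_n-c_k}{h_n}+\gamma^2\|h_n\|^2$. Hence \eqref{key} gives $a_n\le(a_{n-1}-a_n)/(\gamma T_k)+E_k$ for $n>n_0$, and so
$$a_n\le E_k+(1+\gamma T_k)^{-(n-n_0)}a_{n_0}.$$
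Also $\|\bar x-c_k\|^2\le E_k$, so $a_{n_0}$ is bounded independently of $k$.

For large $n$, take the largest $k$ with $C^{-1}4^{-k}\ge3\log n/(\gamma n)$. The last term above is then $O(1/n)$, while $k=O(\log n)$ and $T_k=O(n^{-1}\log^3n)$. Since $3\beta_*<1$, the result follows.
\end{proof}

\begin{remark}
Inserting the modulus of Theorem \ref{dense} in the general rate $n^{-\theta/(2-2\theta)}$ only gives exponents below $\beta_*/2$. The gain comes from the inner product in \eqref{key}, which telescopes along the iterates.
\end{remark}

\section{Two Auxiliary Constructions}\label{s5}

From now on we work in $H=\ell^2$. Fix an integer $m\ge2$. The number $\eta>0$ is always assumed small enough in terms of $m$ only. Put $\vartheta=\eta^{100m}$ and
$$d_i=\eta^{10i+10}\quad(0\le i\le m),\qquad s_i=\eta^{10i-1},\quad\varrho_i=\eta^{5i-5}\quad(1\le i\le m),\qquad\varrho_0=1 .$$
Define $\delta$ by $\delta^{2\beta_*}=\varrho_m$. Then $\eta^{9m}\le\delta\le\eta^{8(m-1)}$.

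The first tool is a smooth monotone map which behaves like the identity, near each point, in infinitely many directions. With $F$ from \eqref{gauss}, let
$$G(u)=\delta^{-3}\big((1+\delta^2)\delta u-F(\delta u)\big).$$
For $h,u,v\in H$ put
\begin{gather*}
S_hv=v+\delta^{-2}\big(1-e^{-\delta^2\|h\|^2/2}\big)v+e^{-\delta^2\|h\|^2/2}\ip vh h,\\
X_u(v)=\sup_{h\in H}\frac{\|DG(u+h)^*v-S_hv\|}{1+\|h\|^2},\qquad N_u(v)=\max\{\|v\|,X_u(v)\}.
\end{gather*}
Then $X_u$ is a seminorm and $N_u$ is an equivalent norm on $H$.

\begin{lemma}\label{back}
Write $D=\|u-u'\|$.
\begin{enumerate}
\item[a)] $G$ is a bijection, $G^{-1}$ is nonexpansive, and $\|\delta u\|\le1+\|\delta^3G(u)\|$. If $\delta D\le6$, then $\ip{G(u)-G(u')}{u-u'}\ge D^2+D^4/80$.
\item[b)] On $u+R\ball$, the function $\ip v{G(\cdot)}$ is Lipschitz with constant $3(1+R^2)N_u(v)$.
\item[c)] If $D\le1$, then $N_{u'}(v)\le(1+8D)N_u(v)$.
\item[d)] Every closed subspace of finite codimension contains unit vectors $e$ with $X_u(e)$ arbitrarily small.
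\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $s=\delta^2D^2/2$. Then $\|F(\delta u)-F(\delta u')\|^2=2(1-e^{-s})$, so
$$\delta^4\ip{G(u)-G(u')}{u-u'}\ge\delta^4D^2+s-1+e^{-s}\ge\delta^4D^2+\frac{s^2}{2+s}.$$
Thus $G$ is Lipschitz and $1$-strongly monotone. The claims follow, using $\|F\|=1$ for the bound on $\delta u$.

b) This follows from $\|S_h\|\le1+\frac32\|h\|^2$.

c) Let $u+h=u'+h'$. Then $1+\|h\|^2\le(1+3D)(1+\|h'\|^2)$. The derivative of $h\mapsto S_h$ has norm at most $4\|h\|$, so $\|S_h-S_{h'}\|\le5D(1+\|h'\|^2)$. Hence $X_{u'}(v)\le(1+3D)X_u(v)+5D\|v\|$.

d) Let $U=DF(\delta u)$. Differentiating \eqref{gauss} shows that $U$ is an isometry, that its range is orthogonal to $w=F(\delta u)$, and that $\ip{Uv}{F(\delta u+h)}=\ip vh e^{-\|h\|^2/2}$. Differentiating the last identity in $h$ gives
$$DG(u+h)^*v-S_hv=\delta^{-2}DF(\delta u+\delta h)^*(Uv-v).$$
Hence $X_u(v)\le\delta^{-2}\|Uv-v\|$. The vectors $U^jw$ are orthonormal, so the unit vectors $v_n=n^{-1/2}\sum_{j<n}U^jw$ tend weakly to $0$ and satisfy $Uv_n-v_n\to0$. Project them onto the given subspace and normalize.
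\end{proof}

The second tool is an increasing sequence of polytopes $Q_k$, with $Q_0=\{0\}$. Stage $k\ge1$ starts from an arbitrary \emph{center} $z^k\in(1-\vartheta)Q_{k-1}$. By a rule given below, the stage either is \emph{terminal} or receives a \emph{level} $i\in\{0,\dots,m\}$.

At a terminal stage, $Q_k=Q_{k-1}$ and $E_k=\{0\}$. At a stage of level $i$, we take a plane $E_k$ orthogonal to all earlier ones, with an orthonormal basis $e_k,e_k'$. Then $Q_k$ is the convex hull of $Q_{k-1}$ and the four \emph{vertices}
$$z^k\pm\sqrt{d_i}\,e_k,\qquad z^k\pm\sqrt{d_i}\,e_k' .$$

Write $z_k$ for the component of $z$ in $E_k$, and put $z_{\le n}=\sum_{k\le n}z_k$. The \emph{mass} of $z$ on a set $T$ of stages is $\mu_T(z)=\sum_{k\in T}\|z_k\|^2$. Let $L_i$ be the set of stages of level $i$. For $i\ge1$ and $n\ge0$, define $K_{i,n}$ recursively by
$$k\in K_{i,n}\iff k\in L_i,\quad k>n\quad\text{and}\quad\mu_{K_{i,n}}(z^k)\le s_i .$$
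Define also the convex functions
$$\Lambda_0=\mu_{L_0},\qquad\Lambda_i(z)=\max_{n\ge0}\big[\Lambda_{i-1}(z_{\le n})+\mu_{K_{i,n}}(z)\big]-s_i/2 .$$
They are nondecreasing in each $\|z_k\|$, and their values at $z^k$ involve only earlier stages. The rule is:
\begin{quote}
the level of stage $k$ is the least $i$ with $\Lambda_i(z^k)\le1-d_i$; if there is no such $i$, the stage is terminal.
\end{quote}

\begin{lemma}\label{mass}
Whatever the centers, every point $z$ of every $Q_k$ satisfies
$$\mu_{K_{i,n}}(z)\le s_i+d_i,\qquad\Lambda_i(z)\le1,\qquad\|z\|\le\eta^{-1}.$$
\end{lemma}

\begin{proof}
An upper bound for a convex function passes from $Q_{k-1}$ to $Q_k$ once it holds at the new vertices. This gives the first bound, and also $\sum_k\|z_k\|\le1/\vartheta$.

Consider the second bound at a new vertex of level $i$. Compared with the center, $\Lambda_j$ is unchanged for $j<i$, and $\Lambda_i$ increases by at most $d_i$. For $j>i$, the terms with $n<k$ in the definition of $\Lambda_j$ are unchanged, while those with $n\ge k$ equal $\Lambda_{j-1}$. The bound follows by induction on $j$.

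For the third bound, let $Q$ be one of the polytopes, and fix $z\in Q$ and $i\ge1$. Put $h=\lfloor\log_2\vartheta^{-2}\rfloor+1$. We prove that
\begin{equation}\label{rec}
\mu_{L_i}(z)\le1+32h+16h^2\mu_{L_{i-1}}(z).
\end{equation}
Since $\mu_{L_0}\le1$, this gives $\|z\|^2=O(\log^{2m}(1/\eta))$, which suffices. The idea is to charge mass of level $i$ to mass of level $i-1$ created before it.

\emph{Step 1: assigning intervals.} Stages with $\|z_k\|<\vartheta$ contribute at most $1$ to $\mu_{L_i}(z)$. Let $k_1<\dots<k_M$ be the other stages of level $i$. Then $M\le\vartheta^{-2}$. Put $k_0=1$. For each dyadic interval $I=\{2^pq+1,\dots,2^p(q+1)\}\subset\{1,\dots,M\}$, let
$$n_I=k_{\max I}-1,\qquad T_I=L_{i-1}\cap[k_{\min I-1},\,n_I].$$
There are at most $2M$ such intervals, and each stage belongs to at most $h$ of the sets $T_I$.

Let $k=k_j$. By the rule, $\Lambda_{i-1}(z^k)>1-d_{i-1}$. If $i\ge2$, let $n'$ attain the maximum defining $\Lambda_{i-1}(z^k)$. Since $\Lambda_{i-2}\le1$,
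\begin{equation}\label{parent}
\mu_{K_{i-1,n'}}(z^k)\ge s_{i-1}/2-d_{i-1}\ge s_i .
\end{equation}
So $\mu_{L_{i-1}}(z^k)\ge s_i$, and this is also clear if $i=1$.

Split $\{1,\dots,j\}$ into at most $h$ consecutive dyadic intervals. Assign $k$ to the last of them, $I$, for which
\begin{equation}\label{assign}
\mu_{T_I}(z^k)\ge s_i/(4h).
\end{equation}
The mass of $z^k$ on the stages of level $i-1$ after $n_I$ is then at most $s_i/4$. For $i\ge2$, \eqref{parent} forces $n'<n_I$. In all cases it follows that $\Lambda_{i-1}(z^k_{\le n_I})\ge1-d_{i-1}-s_i/4$. Since $\Lambda_i(z^k)\le1$, we get $\mu_{K_{i,n_I}}(z^k)\le s_i$, that is, $k\in K_{i,n_I}$. Hence the set $A_I$ of stages assigned to $I$ satisfies $\mu_{A_I}\le2s_i$ on $Q$.

\emph{Step 2: a nonnegative kernel.} Fix $I$ and write $d=d_{i-1}$. Define recursively
$$B(y,y')=\vartheta^2+\sum_{j\in T_I}w_j\ip{y_j}{y_j'},\qquad w_j=\min\{1,B(z^j,z^j)/d\}\in[\vartheta^2,1].$$
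A kernel of this diagonal form is affine in each variable. When one argument lies in $Q_{j-1}$, it does not distinguish a vertex of stage $j$ from the center. So its nonnegativity passes from $Q_{j-1}\times Q_{j-1}$ to $Q_j\times Q_j$ once it holds for pairs of new vertices. For $j\in T_I$, such a pair has $B\ge B(z^j,z^j)-w_jd\ge0$. Thus $B\ge0$ on $Q\times Q$.

For $t>0$ let $T(t)=\{j\in T_I:t\le w_j<\min(2t,1)\}$. If $j\in T(t)$, then
$$t\,\mu_{T(t)}(z^j)\le B(z^j,z^j)=w_jd<2td .$$
Hence $\mu_{T(t)}\le3d$ on $Q$. The stages with $w_j<1$ are covered by $h$ such sets. Since $d=\eta s_i$, \eqref{assign} gives
\begin{equation}\label{high}
B(z^k,z^k)\ge\frac{s_i}{4h}-3hd\ge\frac{s_i}{8h}\qquad(k\in A_I).
\end{equation}

\emph{Step 3: charging.} We claim that $16hB(y,y')-\sum_{k\in A_I}\ip{y_k}{y_k'}\ge0$ on $Q\times Q$. Up to stage $n_I$ this is Step 2. After that, $B$ involves no new plane, so only pairs of vertices of a stage $k\in A_I$ need checking. For these the sum is at most $2s_i$, and \eqref{high} proves the claim.

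Finally, take $y=y'=z$ and sum over $I$. This gives \eqref{rec}.
\end{proof}

Let $\Xi$ and $Y$ be the linear maps which act on each plane $E_k$ of level $i$ as the rotation by $\pi/2$ and as multiplication by $\varrho_i$, respectively. Then $\ip{\Xi z}{Yz}=0$.

Put $a=\frac12\sum_{i=1}^ms_i\in[\eta^9/2,\eta^9]$. For $\bn=(n_1\le\dots\le n_m)$, let $n_{m+1}=\infty$ and $P_i=K_{i,n_i}\cap[1,n_{i+1}]$. Define
$$\zeta_\bn(z)=\sum_{i=1}^m\varrho_i^{-1}\sum_{k\in P_i}z_k,\qquad C_\bn(z)=1+a-\mu_{L_0}(z_{\le n_1}),\qquad\varepsilon_\bn(z)=C_\bn(z)-\ip{\zeta_\bn(z)}{Yz}.$$
Note that $\ip{\zeta_\bn(z)}{Yz}=\sum_i\mu_{P_i}(z)$. Unwinding the definition of $\Lambda_m$ gives $\min_\bn\varepsilon_\bn=1-\Lambda_m$. By Lemma \ref{mass}, for $z,z'\in Q_k$,
\begin{equation}\label{cert}
\|\zeta_\bn(z)\|\le\eta^4,\qquad0\le\varepsilon_\bn(z)\le2,\qquad\ip{\zeta_\bn(z)}{Yz'-Yz}\le\varepsilon_\bn(z)+\frac a2+\eta^{20}.
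\end{equation}
For the last bound, the left side is at most $\frac12\sum_i(\mu_{P_i}(z')-\mu_{P_i}(z))$, where $\sum_i\mu_{P_i}(z')\le2a+2\eta^{20}$ and $\sum_i\mu_{P_i}(z)\ge a-\varepsilon_\bn(z)$.

\section{Optimality of the Convergence Exponent}\label{s6}

We now place the polytopes on the graph of $G$. Stages with a level will produce rotations, and terminal stages will produce pairs of approximate solutions.

Let $\ell$ be the least integer with $2^{1-\ell}\le\eta\vartheta$. Put
$$\psi(D)=\frac1{4\ell}\sum_{j=0}^{\ell-1}4^{-j}\varphi_{2^{-j}}(D),\qquad\chi(D)=\sqrt{\eta^{20}+400D^2}-\eta^{10}.$$
The function $\chi$ is $20$-Lipschitz, and for $0\le D\le1$,
\begin{equation}\label{kern}
D^2/(8\ell)\le\psi(D)\le D^2/4,\qquad20D-\eta^{10}\le\chi(D)\le200\eta^{-10}D^2 .
\end{equation}
The formula $\sqrt x=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-sx})s^{-3/2}ds$ shows that $\chi$ is a positive mixture of the functions $\varphi_r$. Suppose that $\|u-u_j\|\le1$ for all $j$, and let $\bar D=\sum_j\nu_j\|u-u_j\|$. Then \eqref{energy} and the Cauchy--Schwarz inequality give
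\begin{equation}\label{en2}
\mathcal E_\chi\ge0,\qquad\mathcal E_\psi\ge\frac{(\bar D-\eta\vartheta)_+^2}{24\ell^2}.
\end{equation}

\begin{definition}
Write $D=\|u-u'\|$.

A \emph{site} is a pair $(u,z)$ with $u\in H$ and $z$ in one of the polytopes. Its \emph{position} is $G(u)+\eta^3Yz$. Two sites are \emph{compatible} if $D>1$ or
$$V:=\eta^3\ip{\Xi z-\Xi z'}{G(u)-G(u')}+\eta^3\ip{u-u'}{Yz-Yz'}+\psi(D)\ge-\vartheta^2 .$$

A \emph{mark} is a quadruple $(u,b,\zeta,\varepsilon)\in H^3\times[0,2]$. If $b$ is the position of a site $(u,z)$, we speak of the mark $(\zeta,\varepsilon)$ at that site. Two marks are \emph{compatible} if $D>1$ or
$$W:=\eta^{-3}\ip{\zeta-\zeta'}{b-b'}+\chi(D)+\varepsilon+\varepsilon'\ge0 .$$

The \emph{standard marks} at $(u,z)$ are the finitely many marks $(\zeta_\bn(z),\varepsilon_\bn(z))$. A \emph{test mark of stage $k$} has the form $(u,\,G(u)+\eta^3Yz+av,\,0,\,a)$, where $u\in H$, $z\in Q_k$, and $v$ lies in the dual unit ball of $N_u$.
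\end{definition}

\begin{lemma}\label{build}
Let $(b_k)$ be any sequence in $H$. One can choose the centers and planes, and create finitely many sites and marks at each stage, so that the following hold.
\begin{enumerate}
\item[a)] The created sites are pairwise compatible. They satisfy $N_u(\Xi z)\le\eta^{-1}$ and $N_u(\zeta_\bn(z))\le\eta^4$ for all $\bn$.
\item[b)] The created marks sit at created sites, include all their standard marks, satisfy $N_u(\zeta)\le\eta^3$, and are pairwise compatible. After stage $k$ they are compatible with all test marks of stage $k$.
\item[c)] For each $k$ there is $u^k$ with $G(u^k)+\eta^3Yz^k=b_k$. If stage $k$ has a level, its sites are $(u^k,z)$ for the four vertices $z$, and they carry a common mark $(\zeta^k,0)$. If it is terminal, its site is $(u^k,z^k)$, and it carries two marks $(\zeta,\varepsilon)$, $(\zeta',\varepsilon)$ with $\|\zeta-\zeta'\|=\eta^4$ and $\varepsilon\le d_m$.
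\end{enumerate}
\end{lemma}

\begin{proof}
Under the norm bounds in a) and b), compatibility is automatic when $D\ge\eta$. Indeed, let $\eta\le D\le1$. By Lemma \ref{back} and \eqref{kern}, two sites have $V\ge D^2/(8\ell)-14\eta^2D\ge0$. A mark at a site and a second mark, either at a site or a test mark, have $W\ge8D-O(\eta^2)\ge0$.

Suppose that the stages before $k$ are complete, and call their sites and marks old.

\emph{Step 1: the center.} Let $(u_j,\hat z_j)$ be the old sites with $\|u_j-G^{-1}(b_k)\|\le2\eta$. If there are none, take $z^k=0$ and $u^k=G^{-1}(b_k)$, and go to Step 3. Otherwise, for probability weights $\nu$ and $\theta\in[0,1]$, put
$$\bar z=\sum_j\nu_j\hat z_j,\qquad z=(1-\theta)\bar z,\qquad u=G^{-1}(b_k-\eta^3Yz),\qquad\bar D=\sum_j\nu_j\|u-u_j\| .$$
We have $\|u-G^{-1}(b_k)\|\le\eta^2$. So $\|u-u_j\|\le3\eta$, and every other old site is at distance at least $\eta$ from $u$.

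Let $V_j$ be the value of $V$ for $(u,z)$ and $(u_j,\hat z_j)$. By Kakutani's fixed point theorem, we may choose $(\nu,\theta)$ so that $\nu$ is supported on the indices minimizing $V_j$ and
$$\theta=\vartheta+\bar D/(4\eta).$$
Let $V_{jl}$ be the values of $V$ between the selected old sites. Expanding the inner products,
\begin{align*}
\sum_j\nu_jV_j&=\frac12\sum_{j,l}\nu_j\nu_lV_{jl}+\mathcal E_\psi-\theta\eta^3\sum_j\nu_j\big(\ip{\Xi\bar z}{G(u)-G(u_j)}+\ip{u-u_j}{Y\bar z}\big)\\
&\ge-\vartheta^2/2+\mathcal E_\psi-7\eta^2\theta\bar D\ \ge\ -\vartheta^2/2+\mathcal E_\psi-28\eta^3\theta^2 .
\end{align*}
If $\theta\ge2\vartheta$, then \eqref{en2} gives $\mathcal E_\psi\ge\eta^2\theta^2/(24\ell^2)\ge28\eta^3\theta^2$. If not, $28\eta^3\theta^2\le\vartheta^2/2$. In both cases $\min_jV_j\ge-\vartheta^2$.

So $(u^k,z^k):=(u,z)$ is compatible with all old sites, and $z^k\in(1-\vartheta)Q_{k-1}$. By Lemma \ref{back}~c), it satisfies the norm bounds in a) with the extra factor $(1-\theta)(1+8\bar D)\le1-\vartheta/2$.

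\emph{Step 2: the standard marks of the center are compatible with the old marks.} Fix $\bn$ and an old mark $(\zeta',\varepsilon')$ at a site $(u',z')$ with $\|u-u'\|\le\eta$. For the standard mark with index $\bn$ at a variable site $(\tilde u,\tilde z)$, we have
$$W=C_\bn(\tilde z)+\varepsilon'+\Theta(\tilde u,\tilde z),$$
where
$$\Theta(\tilde u,\tilde z)=\ip{\zeta'}{Yz'-Y\tilde z}-\ip{\zeta_\bn(\tilde z)}{Yz'}+\eta^{-3}\ip{\zeta_\bn(\tilde z)-\zeta'}{G(\tilde u)-G(u')}+\chi(\|\tilde u-u'\|).$$
The function $\Theta$ is affine in $\tilde z$. If $\tilde z$ is $0$ or one of the $\hat z_j$, then on $u'+4\eta\ball$ it is $32$-Lipschitz in $\tilde u$ and of size $O(\eta)$. Since $\bar D\le4\eta\theta$,
$$\Theta(u,z)\ge\sum_j\nu_j\Theta(u_j,\hat z_j)-O(\eta)\,\theta .$$
Put $q=\mu_{L_0}(\bar z_{\le n_1})$. Convexity of the mass gives $C_\bn(z)\ge\sum_j\nu_jC_\bn(\hat z_j)+\theta q$. If $q\ge1/2$, then $W$ at the center is at least the average of its values at the selected old sites, which are nonnegative. If $q<1/2$, then $W\ge1/2-O(\eta)\ge0$.

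\emph{Step 3: a mark with $\varepsilon=0$.} Consider all old marks, and all test marks of stage $k-1$, say $(u_p,b_p,\zeta_p,\varepsilon_p)$, with $\|u_p-u\|\le1/2$. Any two of them satisfy $W_{pp'}\ge0$. The $\zeta_p$ take finitely many values, so their convex hull $Z$ is compact.

Let $W_p(\zeta)$ be the value of $W$ between $(u,b_k,\zeta,0)$ and the mark $p$. It is affine in $\zeta$. For finitely supported probability weights $\pi$ and $\zeta=\sum_p\pi_p\zeta_p$,
$$\sum_p\pi_pW_p(\zeta)=\frac12\sum_{p,p'}\pi_p\pi_{p'}W_{pp'}+\mathcal E_\chi\ge0 .$$
By the minimax theorem and compactness, some $\zeta^k\in Z$ has $W_p(\zeta^k)\ge0$ for all $p$. The test marks $(u,b_k+av,0,a)$ show that $N_u(\zeta^k)\le\eta^3$. Compatibility with the more distant old marks and test marks is then automatic.

\emph{Step 4: new sites and marks.} By Lemma \ref{back}~d), choose orthonormal vectors $e_k,e_k'$ with $X_u(e_k),X_u(e_k')\le\vartheta^2$. Choose them orthogonal to all earlier planes, to the vectors $\zeta'$ of all old marks, to $u$ and $G(u)$, and to $u'$ and $G(u')$ for all old sites.

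Suppose that the stage is terminal. Then $\varepsilon_\bn(z^k)\le d_m$ for some $\bn$. Create the site $(u,z^k)$, its standard marks, and the mark $(\zeta_\bn(z^k)+\eta^4e_k,\varepsilon_\bn(z^k))$. The new marks have the same position, so they are pairwise compatible. They are compatible with the old marks by Step 2 and orthogonality.

Suppose that the stage has a level. Create the four sites in c), with their standard marks and the mark $(\zeta^k,0)$. The norm bounds follow from Lemma \ref{mass}, \eqref{cert} and the factor $1-\vartheta/2$ of Step 1. We check compatibility case by case.
\begin{itemize}
\item Two new sites have $V=0$. Against an old site, a vertex has the same $V$ as the center.
\item Consider two new marks, at vertices $z$ and $z'$. The component of $\zeta$ in $E_k$ is a nonnegative multiple of $z_k$, and likewise for $\zeta'$. Since $\|z_k\|=\|z_k'\|$, we get $\ip{\zeta-\zeta'}{Yz-Yz'}\ge0$.
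\item Against an old mark, $(\zeta^k,0)$ has the same $W$ at a vertex as at the center. So does a standard mark, because $\Theta$ and $C_\bn$ are unchanged, unless $k\in L_0$ and $k\le n_1$. In that case $\zeta_\bn=0$ and $\varepsilon_\bn\ge a$ at the vertex. Then $W$ is at least its value for the test mark $(u,b_k,0,a)$, which is nonnegative.
\end{itemize}

It remains to consider the test marks of stage $k$. The old marks and $(\zeta^k,0)$ remain compatible with them, since their vectors $\zeta$ are orthogonal to $E_k$. Every other new mark has $N_u(\zeta)\le2\eta^4$. For $D\le1$, Lemma \ref{back}, \eqref{cert} and \eqref{kern} give
$$W\ge-12\eta D-18\eta a-\big(\varepsilon+a/2+\eta^{20}\big)+\chi(D)+\varepsilon+a\ge a/2-18\eta a-2\eta^{10}\ge0 .$$
This completes stage $k$.
\end{proof}

\begin{proposition}\label{block}
Let $\beta>\beta_*$ and $M\ge1$. There is a maximally monotone and strongly monotone operator $\cA$ on $H$, with $\dom\cA\subset4\ball$, which has the following property. For every $b\in\ball$ there are $x_0\in4\ball$ and $n\ge M$ such that the iterates \eqref{ppa} satisfy
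$$\|x_n-\cA^{-1}(b)\|\ge Mn^{-\beta}\qquad\text{for all }\gamma\in(0,M].$$
\end{proposition}

\begin{proof}
Choose $m\ge2$ with $8(m-1)(\beta-\beta_*)\ge17$, and then $\eta\le1/M$ small. Apply Lemma \ref{build} to a dense sequence $(b_k)$ in $\delta^{-3}\ball$. To each created mark $p=(u,b_p,\zeta,\varepsilon)$, at a site $(u,z)$, associate
$$x_p=\delta\big(u+\eta^3\Xi z+\eta^8\zeta\big),\qquad v_p=\delta^3b_p,\qquad\epsilon_p=\delta^4\big(\vartheta^2+\eta^{11}\varepsilon\big).$$
By Lemma \ref{back}~a), $\|\delta u\|\le3$, so $x_p\in4\ball$. Since $\ip{\Xi(z-z')}{Y(z-z')}=0$, two marks satisfy
$$\delta^{-4}\ip{x_p-x_{p'}}{v_p-v_{p'}}=\ip{u-u'}{G(u)-G(u')}+(V-\psi(D))+\eta^{11}\big(W-\chi(D)-\varepsilon-\varepsilon'\big).$$
If $D\le1$, compatibility and \eqref{kern} bound the right side below by $-\vartheta^2-\eta^{11}(\varepsilon+\varepsilon')$. If $D>1$, Lemma \ref{back} bounds it below by $D^4/80-O(\eta^2)D^3\ge0$. So Lemma \ref{ext} provides an operator $\cA_1$. Put $\cA=\cA_1+\delta^{30}\Id$.

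Let $b\in\ball$ and $\bar x=\cA^{-1}(b)$. Choose $k$ with $\|b-\delta^3b_k\|\le\delta^{30}$. Since $\vartheta^2\le\delta^{22}$, every $(x,v)\in\Graph\cA$ and every created mark $p$ satisfy
\begin{equation}\label{enl}
\ip{x-x_p}{v-b-(v_p-\delta^3b_k)}\ge-\delta^4\eta^{11}\varepsilon-\delta^{25}.
\end{equation}
We shall find $n$, $\alpha$ and two reference sequences, a constant one $x'$ and another one $(\hat x_j)$, with two properties. First, $\|\hat x_n-x'\|\ge\alpha$. Second, \PPA\ started at the initial point of either sequence is within $\alpha/4$ of that sequence at time $n$.

\emph{Case 1: stage $k$ is terminal.} The two marks in Lemma \ref{build}~c) give points $x'$ and $x''$ at distance $\alpha=\delta\eta^{12}$. Take $\hat x_j\equiv x''$. Since $d_m=\eta^{20}\varrho_m^2$, \eqref{enl} shows that Lemma \ref{shadow} applies to both sequences with $\epsilon=2\delta^4\eta^{31}\varrho_m^2$. Let
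$$n=\lfloor(\delta\varrho_m)^{-2}\rfloor=\lfloor\delta^{-1/\beta_*}\rfloor,$$
where the equality follows from \eqref{gold}. Then $2\gamma\epsilon n\le4\delta^2\eta^{30}\le\alpha^2/16$.

\emph{Case 2: stage $k$ has level $i$.} Let $\omega=\delta^2\varrho_i$. For a suitable $x'$, the four marks $(\zeta^k,0)$ have
$$x_p=x'+q,\qquad v_p-\delta^3b_k=-\omega\,\Xi q,$$
where $q$ runs over $\pm\delta\eta^3\sqrt{d_i}\,e_k$ and $\pm\delta\eta^3\sqrt{d_i}\,e_k'$. The left side of \eqref{enl} is affine in $q$, because $\ip q{\Xi q}=0$. Hence \eqref{enl} holds with $\varepsilon=0$ on the whole square spanned by these four points.

This square contains the disc of radius $2\alpha$, where $\alpha=\delta\varrho_i\eta^{14}$. Take
$$\hat x_j=x'+(\Id-\gamma\omega\Xi)^{-j}(2\alpha e_k),\qquad n=\lfloor\eta^2\omega^{-2}\rfloor .$$
Then $\|\hat x_n-x'\|=2\alpha(1+\gamma^2\omega^2)^{-n/2}\ge\alpha$. Lemma \ref{shadow} applies to both sequences with $\epsilon=\delta^{25}$. Since $n\le\delta^{-6}$ and $\alpha\ge\delta^4$, we have $2\gamma\epsilon n\le\alpha^2/16$. Note also that $\omega^{2\beta_*}\le\delta\varrho_i$, because \eqref{gold} gives
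$$\varrho_i^{1-2\beta_*}\ge\delta^{2\beta_*(1-2\beta_*)}=\delta^{4\beta_*-1}.$$

\emph{Conclusion.} In both cases $n\ge\delta^{-1}\ge\eta^{-8(m-1)}$ and $\alpha\ge\eta^{15}n^{-\beta_*}$. Start at $x'$ if $\|x'-\bar x\|\ge\alpha/2$, and at $\hat x_0$ otherwise. Neither this choice nor $n$ depends on $\gamma$. By the choice of $m$,
$$\|x_n-\bar x\|\ge\alpha/4\ge\eta^{16}n^{\beta-\beta_*}n^{-\beta}\ge\eta^{-1}n^{-\beta}.$$
\end{proof}

\begin{theorem}\label{main}
Let $\cH$ be infinite-dimensional. There is a surjective maximally monotone operator $\cA$ on $\cH$, whose inverse is single-valued, bounded and uniformly continuous, with the following property. For every $b\in\cH$ there is $x_0\in\cH$ such that, for every $\gamma>0$, the iterates \eqref{ppa} satisfy
$$\limsup_{n\to\infty}\,n^\beta\,\|x_n-\cA^{-1}(b)\|=+\infty\qquad\text{for all }\beta>\frac{\sqrt5-1}4 .$$
\end{theorem}

\begin{proof}
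Write $\cH=\cH_0\oplus\bigoplus_{j\ge1}H$, where $\cH_0$ may be trivial. Let $\cA_j$ be given by Proposition \ref{block} with $\beta_j=\beta_*+1/j$ and $M=4^j$. For $b=(b^{(j)})_{j\ge0}$ put
$$\cM(b)=\Big(0,\big(2^{-j}\cA_j^{-1}(b^{(j)})\big)_{j\ge1}\Big).$$
This map is monotone and bounded, and it is a uniform limit of Lipschitz maps. It is therefore uniformly continuous and maximally monotone. Let $\cA=\cM^{-1}$.

The iteration \eqref{ppa} decouples: $(2^jx_n^{(j)})_n$ is the \PPA\ sequence for $b^{(j)}\in\cA_j(x)$ with step size $2^j\gamma$. Given $b$, we have $\|b^{(j)}\|\le1$ for all large $j$. For these $j$, let $2^jx_0^{(j)}$ and $n_j\ge4^j$ be the starting point and the time given by Proposition \ref{block}. Let the other components of $x_0$ be zero.

For any $\gamma>0$, we have $2^j\gamma\le4^j$ for large $j$, and then $\|x_{n_j}-\cM(b)\|\ge2^jn_j^{-\beta_j}$. Since $\beta_j\to\beta_*$, the theorem follows.
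\end{proof}

\begin{remark}
The inverse of this operator is R-continuous at every point. By the linear convergence theorem of \cite{R76}, it is R-Lipschitz continuous at no point.
\end{remark}

\section{Conclusions}\label{s7}

For every maximally monotone operator, an arbitrarily small change of the right-hand side, within the interior of the range, gives R-continuity of the inverse and a polynomial rate for \PPA. In infinite dimensions, the supremum of the exponents that can be guaranteed in this way for all starting points is exactly $(\sqrt5-1)/4$. We do not know whether the logarithmic factor in Theorem \ref{rate} can be removed. It would also be of interest to know whether a smooth single-valued operator can have the property in Theorem \ref{main}.

\end{document}
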